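\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Momentum and Prescribed Weight Decay Find Global Minimisers\\ of Analytic Finite Sums with Controlled Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

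\begin{document}
\maketitle

\begin{abstract}
Momentum is believed to help stochastic gradient methods to converge globally. Existing guarantees for general non-convex targets rely instead on injected or sufficiently rich noise. We show that momentum and schedules fixed in advance are enough. We study the stochastic gradient-momentum process with an added, non-negative weight decay towards an anchor point, such as the initial value. For any positive, non-increasing $\mathcal C^1$ mass and any bound on the growth of derivatives at infinity, we construct a single schedule for weight decay and learning rate with the following property. For every finite sum of non-negative real-analytic functions that obey the bound, if the minimum is attained, then for almost every anchor the process converges almost surely to the global minimiser nearest to the anchor. Convergence holds in time average and along a fixed set of times of density one. One bound covers all polynomials and the usual networks with analytic activations, in all dimensions. We assume no convexity, interpolation, genericity or non-degeneracy of the noise, and the result includes full gradients and a semi-implicit discretisation. It fails without momentum and for smooth targets, and for constant mass the exceptional times cannot be removed. The schedule is not explicit, and we obtain no rate.
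\end{abstract}

\noindent\textbf{Keywords:} stochastic optimisation, momentum, global optimisation, weight decay, ensemble control

\section{Introduction}
An optimiser in machine learning is usually run with a few scalar hyperparameters that follow a timetable. The timetable does not react to the iterates, and the optimiser never compares function values. Such a method appears to have no means of telling a local minimiser from a global one. In this article we show that, for analytic targets, it has such means, provided that it has momentum. We first introduce the problem and the role of momentum, then review earlier work, define our process and summarise the results.

\subsection{Optimisation and continuous dynamics}
We consider
\[
\min_{\theta\in X}\bar\Phi(\theta),\qquad \bar\Phi:=\frac1N\sum_{i=1}^N\Phi_i,
\]
on $X:=\R^K$ and write $I:=\{1,\dots,N\}$. \citet{Latz} models stochastic gradient descent by a gradient flow whose potential $\Phi_{i(t)}$ is selected by a Markov process on $I$. \citet{JLLS} combine this model with the heavy ball of \citet{Polyak} and obtain the \emph{stochastic gradient-momentum process} (SGMP)
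\begin{equation}\label{eq:sgmp}
\de q_t=p_t\,\de t,\qquad m(t)\,\de p_t=-\nabla\Phi_{i(\beta(t))}(q_t)\,\de t-p_t\,\de t .
\end{equation}
The mass $m$ and the clock $\beta$ are prescribed functions of time, and $1/\beta'$ is the learning rate. For strongly convex $\Phi_i$ and suitably decreasing mass and learning rate, they prove that $q_t$ converges in probability to the minimiser. Their motivation is global convergence in non-convex problems, which they leave to future work.

\subsection{Momentum}
\citet{JLLS} illustrate the benefit of momentum with the potential $(\mathrm{ReLU}(\theta)-1)^2+\theta^2$. On the negative half-line only the quadratic penalty acts. The gradient flow comes to rest at the origin, while a sufficiently heavy particle overshoots it.

Our starting point is that such an overshoot can be produced on demand. A penalty of strength $w$ gives the equation
\[
m\ddot y+\dot y+wy=0,
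\]
whose solutions oscillate when $4mw>1$. Hence every positive mass is large enough if the penalty is strong. By varying $w\geq0$ in time, one can multiply $y$ by any real number and then stop the particle. Without momentum, only factors in $(0,1]$ are possible. Negative and large factors turn the position into a register in which gradients can be added, subtracted and amplified. We will see that these operations suffice to compute a global minimiser.

\subsection{Global convergence in stochastic optimisation}
For general non-convex targets, the theory of momentum methods yields critical points or local minimisers; see \citet{GPS} and \citet{Josz}. Global guarantees come from noise. Simulated annealing injects it \citep{HKS,GM}, and so do its kinetic and piecewise-deterministic versions \citep{JM,Mon}. \citet{Woj} proves global convergence of stochastic gradient descent when the noise vanishes at global minimisers and is widely spread elsewhere. \citet{Az25} estimate the time needed to reach a global minimiser when the noise has positive definite covariance. The minimisers preferred in the long run depend on the noise, however, and need not be global \citep{Az24}.

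For convex targets, a slowly vanishing quadratic penalty makes the heavy ball select the minimiser of least norm \citep{AC}. This is the closest earlier result in form: we obtain the same selection without convexity. Methods whose coefficients do not depend on the target are called oblivious by \citet{AS}. Steering a family of systems with one input is the subject of ensemble control \citep{LK,ABS}, where results rest on conditions on Lie brackets for the family at hand. We know of no earlier oblivious, noise-free gradient method that finds global minimisers of all coercive polynomials.

\subsection{The anchored stochastic gradient-momentum process}
We add one term to \eqref{eq:sgmp}.

\begin{definition}
Let $(i(t))_{t\ge0}$ be the Markov process on $I$ that jumps to each other state at rate $\gamma>0$. Let $\beta:[0,\infty)\to[0,\infty)$ be continuous and increasing, let $w:[0,\infty)\to[0,\infty)$ be piecewise continuous, and let $x\in X$. The \emph{anchored SGMP} with \emph{weight decay} $w$ and \emph{anchor} $x$ solves
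\begin{equation}\label{eq:asgmp}
\left\{\begin{array}{rl}
\de q_t&=p_t\,\de t,\\
m(t)\,\de p_t&=-\nabla\Phi_{i(\beta(t))}(q_t)\,\de t-w(t)(q_t-x)\,\de t-p_t\,\de t,\\
q_0,p_0&\in X.
\end{array}\right.
\end{equation}
\end{definition}

The natural choice is $x=q_0$, drawn from a distribution with a density. The mass may be constant or may decrease to zero at any speed.

\begin{assumption}\label{as:m}
The mass $m:[0,\infty)\to(0,\infty)$ is continuously differentiable and non-increasing.
\end{assumption}

Throughout, we fix a \emph{gauge}, by which we mean a non-decreasing function $\Gamma:[0,\infty)\to[1,\infty)$.

\begin{assumption}\label{as:phi}
The $\Phi_i$ are smooth and non-negative, $\bar\Phi$ attains its minimum, and there is $c\geq0$ such that
\[
\norm{D^k\Phi_i(\theta)}\le k!\,\Gamma(\norm\theta+c)^{k+1}\qquad(k\ge0,\ \theta\in X,\ i\in I).
\]
\end{assumption}

\begin{remark}[Gauge $\Gamma$]
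The bound makes $\Phi_i$ real-analytic, and every real-analytic function satisfies it for some gauge. One gauge is enough for the usual analytic models. Consider the maps that, for some finite iterate $g$ of $\exp$ and all $R$, extend holomorphically to the complex $1/g(R)$-neighbourhood of the ball of radius $R$ and are bounded there by $g(R)$. This class is closed under sums, products and compositions. It contains polynomials, $\tanh$, softplus, GELU, softmax and log-sum-exp. By Cauchy's estimates, each member satisfies the bound when $\Gamma(R)$ is the $(1+\lfloor R\rfloor)$-th iterate of $\exp$ evaluated at $R$. This covers the losses of all networks built from these functions, on all data sets.
\end{remark}

We write $\theta_*(x)$ for the global minimiser of $\bar\Phi$ nearest to $x$. It is unique wherever the distance to $\operatorname{argmin}\bar\Phi$ is differentiable, hence for almost every $x$. A set $\cT\subset[0,\infty)$ has \emph{density one} if $|\cT\cap[0,t]|/t\to1$.

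\subsection{Contributions and main results}
\begin{itemize}
\item We show that one pair of schedules solves all problems that satisfy Assumption~\ref{as:phi}.

\textbf{Theorem \ref{thm:main} (informal)} \textit{Under Assumption~\ref{as:m}, there are $w$, $\beta$ and a set $\cT$ of density one, depending only on $m$, $\gamma$ and $\Gamma$, such that under Assumption~\ref{as:phi}, for almost every anchor and almost surely, $q_t\to\theta_*(x)$ along $\cT$ and in time average.}

The case $N=1$ is included, so subsampling is not what drives the search. If the schedules are drawn at random, still independently of the problem, then $q_t\to\theta_*(x)$ in probability with no exceptional times (Corollary~\ref{cor:prob}).

\item We show that the result is false for $m=0$ and for $\mathcal C^\infty$ targets. For constant mass and a deterministic schedule, one cannot take $\cT=[0,\infty)$ (Proposition~\ref{prop:sharp}).

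\item We prove the same convergence for the semi-implicit scheme of \citet{JLLS}, with weight decay and one uniformly sampled gradient per step (Theorem~\ref{thm:disc}).
\end{itemize}

These are existence results. The weight decay takes very large values outside $\cT$, the learning rate decreases very quickly, and we do not propose the schedules for practical use.

The article is organised as follows. Section~\ref{sec:static} approximates $\theta_*(x)$ by universal expressions in the derivatives of $\bar\Phi$ at $x$. Section~\ref{sec:dyn} shows that the process can evaluate these expressions, and proves the main theorem. Section~\ref{sec:disc} treats the discretisation and Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains an estimate for the underdamped flow.

\section{Minimisers from derivatives at one point}\label{sec:static}
No dynamics appear in this section. We introduce the admissible expressions, split the target into indecomposable pieces, and prove an approximation theorem for the pieces.

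\subsection{Formulas and invariant subspaces}
Let $\phi$ be smooth near the origin of a Euclidean space $E$. We write $F:=\nabla\phi$ and $F_k:=D^kF(0)$, so that $F_0=\nabla\phi(0)$.

\begin{definition}
The \emph{formulas} are the smallest set of expressions that is closed under real linear combinations and contains $F_k[V_1,\dots,V_k]$ whenever $k\ge0$ and $V_1,\dots,V_k$ are formulas. A \emph{matrix formula} is a linear combination of products, possibly empty, of the symmetric matrices $F_{k+1}[V_1,\dots,V_k,\,\cdot\,]$. We denote the values at $\phi$ by $V(\phi)\in E$ and $M(\phi)\in\mathrm{End}(E)$, and set
\[
\cK(\phi):=\{V(\phi):V\text{ a formula}\}.
\]
\end{definition}

Formulas are the finite B-series of numerical analysis \citep[Chapter~III]{HLW}. Matrix formulas form an algebra that is closed under transposition, and $MV$ is again a formula. We use three facts, which reflect the affine equivariance of B-series; compare \citet{MMMV}.
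\begin{enumerate}
\item[(F1)] If $O$ is a linear isometry onto another space, then $V(\phi\circ O^{-1})=OV(\phi)$. If $\phi^s:=s^{-2}\phi(s\,\cdot)$ with $s>0$, then $V(\phi^s)=V(\phi)/s$ and $M(\phi^s)=M(\phi)$.
\item[(F2)] If $\phi(y_1+y_2)=\phi_1(y_1)+\phi_2(y_2)$ on an orthogonal sum, then $V(\phi)=V(\phi_1)\oplus V(\phi_2)$ and $M(\phi)=M(\phi_1)\oplus M(\phi_2)$.
\item[(F3)] If $\phi$ is analytic on $E$, then $\cK(\phi)$ is the smallest subspace that $F$ maps into itself, and $V(\phi|_{\cK(\phi)})=V(\phi)$.
\end{enumerate}
Facts (F1) and (F2) follow by induction over formulas. The same induction shows that every subspace mapped into itself by $F$ contains $\cK(\phi)$. Conversely, $F_k[v,\dots,v]\in\cK(\phi)$ for $v\in\cK(\phi)$, so $F$ maps $\cK(\phi)$ into itself by Taylor expansion and the identity theorem. The gradient of the restriction is then the restriction of $F$, which proves (F3).

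Let $\phi_x:=\bar\Phi(x+\cdot)-\bar\Phi(x)$. If $\bar\Phi$ has symmetries, then $\cK(\phi_x)$ can be a proper subspace for every $x$. The next lemma shows that it is still large enough.

\begin{lemma}\label{lem:subspace}
Let $\bar\Phi$ be analytic and attain its minimum. Then $\theta_*(x)-x\in\cK(\phi_x)$ for almost every $x\in X$.
\end{lemma}
\begin{proof}
By (F3), $A_x:=x+\cK(\phi_x)$ is the smallest affine subspace through $x$ to which $\nabla\bar\Phi$ is everywhere tangent. Let $r:=\max_x\dim A_x$ and choose formulas $V_1,\dots,V_r$ whose values are linearly independent at some point. By analyticity, the set $U$ of all $x$ at which $V_1(\phi_x),\dots,V_r(\phi_x)$ are independent is open and has full measure.

Let $x\in U$ and $\tau>0$, and let $\theta_\tau$ minimise $\bar\Phi(\theta)+\norm{\theta-x}^2/(2\tau)$. Then $x=\theta_\tau+\tau\nabla\bar\Phi(\theta_\tau)$. Take $\theta^j\in U$ with $\theta^j\to\theta_\tau$, and set $x^j:=\theta^j+\tau\nabla\bar\Phi(\theta^j)$. Since $x^j\in A_{\theta^j}$, we have $A_{x^j}\subset A_{\theta^j}$. Since $x^j\to x\in U$, both spaces have dimension $r$ for large $j$, so they coincide. Hence $\theta^j-x^j$ lies in the span of the $V_l(\phi_{x^j})$. Passing to the limit gives $\theta_\tau-x\in\cK(\phi_x)$.

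Suppose also that $\theta_*(x)$ is unique. Comparison with $\theta_*(x)$ shows that $\norm{\theta_\tau-x}\le\norm{\theta_*(x)-x}$ and that $\bar\Phi(\theta_\tau)\to\min\bar\Phi$ as $\tau\to\infty$. Thus $\theta_\tau\to\theta_*(x)$.
\end{proof}

\subsection{Prime potentials}
By (F1) and (F2), a formula treats each summand of a target separately and is blind to its scale. We therefore work with normalised, indecomposable targets.

\begin{definition}
An analytic function $\phi$, defined on $E\neq\{0\}$ or on a ball about the origin of $E$, is \emph{prime} if $\phi(0)=0$, $\norm{\nabla\phi(0)}=1$, and the matrices $M(\phi)$ have no common invariant subspace other than $\{0\}$ and $E$. Two functions are \emph{isometric} if $\psi=\phi\circ O^{-1}$ for a linear isometry $O$.
\end{definition}

For prime $\phi$ we have $\cK(\phi)=E$, because $\cK(\phi)$ is invariant and non-zero.

\begin{lemma}\label{lem:decomp}
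Let $\phi$ be analytic on $E$ with $\phi(0)=0$. There are an orthogonal decomposition $\cK(\phi)=\bigoplus_jE_j$, numbers $s_j>0$ and prime functions $\psi_j$ on $E_j$ such that, for $y_j\in E_j$ and every formula $V$,
\[
\phi\Big(\sum_js_jy_j\Big)=\sum_js_j^2\psi_j(y_j),\qquad V(\phi)=\sum_js_jV(\psi_j).
\]
\end{lemma}
\begin{proof}
By (F3) we may assume that $E=\cK(\phi)$. The matrices $M(\phi)$ are closed under transposition, so $E$ is an orthogonal sum of minimal non-zero invariant subspaces $E_j$. For every $v\in E$, the matrix $F_{k+1}[v,\dots,v,\cdot]$ is the value of a matrix formula and is therefore block diagonal. By analyticity, $\nabla^2\phi$ is block diagonal everywhere. Thus $\phi$ is the sum of its restrictions $\phi_j$ to the $E_j$. By (F2), the $M(\phi_j)$ have no non-trivial invariant subspace and $\cK(\phi_j)=E_j$. In particular $s_j:=\norm{\nabla\phi_j(0)}>0$, since otherwise all formulas would vanish at $\phi_j$. Set $\psi_j:=\phi_j^{s_j}$ and use (F1).
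\end{proof}

\begin{lemma}\label{lem:sep}
Let $\phi$ and $\psi$ be prime on balls of equal radius in $E$ and $E'$, and not isometric. Then there is a matrix formula $M$ such that $M(\phi)$ is invertible and $M(\psi)=0$.
\end{lemma}
\begin{proof}
The subspace $W:=\{(V(\phi),V(\psi)):V\text{ a formula}\}$ of $E\oplus E'$ projects onto both factors and is invariant under all $M(\phi)\oplus M(\psi)$. Its intersection with either factor is therefore zero or the whole factor.

Suppose that both intersections are zero. Then $W$ is the graph of a linear bijection $O$ with $OM(\phi)=M(\psi)O$ for all $M$. Transposition shows that $O^TO$ commutes with all $M(\phi)$. Its eigenspaces are invariant, so it is a multiple of the identity. Since $O\nabla\phi(0)=\nabla\psi(0)$, the map $O$ is an isometry. Moreover, $O$ maps $F_k[v,\dots,v]$, computed for $\phi$, to $F_k[Ov,\dots,Ov]$, computed for $\psi$. By analyticity, $\psi=\phi\circ O^{-1}$, which is excluded. Hence $W=E\oplus E'$.

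Assume first that $\phi$ is not a polynomial of degree at most two. Then $F_{k+1}[v,\dots,v,\cdot]\ne0$ for some $k\geq1$ and $v\in E$. Choose $V$ with $V(\phi)=v$ and $V(\psi)=0$. The matrix formula $F_{k+1}[V,\dots,V,\cdot]$ belongs to the ideal $\mathcal J:=\{M:M(\psi)=0\}$ and does not vanish at $\phi$. The common kernel of the $M(\phi)$, $M\in\mathcal J$, is thus a proper invariant subspace, hence zero. A finite sum $\sum_lM_l^TM_l$ with $M_l\in\mathcal J$ has the required properties.

If $\phi$ has degree at most two and $\psi$ does not, the previous step gives $M$ with $M(\psi)$ invertible and $M(\phi)=0$. We take $\chi(M)$, where $\chi$ is the characteristic polynomial of $M(\psi)$. If both have degree at most two, then both spaces are one-dimensional, since every $M$ is a polynomial in the Hessian. So $\phi(y)=\pm y+\mu y^2/2$ and $\psi(y)=\pm y+\mu'y^2/2$ with $\mu\ne\mu'$, and we take $F_1-\mu'\,\mathrm{Id}$.
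\end{proof}

\subsection{A universal sequence of formulas}
The next lemma adapts the proof of the Stone--Weierstrass theorem to matrix-valued functions, in the spirit of \citet{Kap}. Let $B_n^r$ be the closed ball of radius $n$ in $\R^r$.

\begin{lemma}\label{lem:sw}
Let $\cZ$ be a compact set of prime functions in the disjoint union of the spaces $\mathcal C^\infty(B_n^r)$, $r\le n$. Let $v$ be a continuous map that assigns to each $\phi\in\cZ$ a vector in its $\R^r$, with $v(\phi\circ O^{-1})=Ov(\phi)$ whenever $O$ is an isometry and both functions are in $\cZ$. Then $v$ is a uniform limit of formulas on $\cZ$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the uniform closure of the matrix formulas on $\cZ$. It is an algebra. By polynomial approximation, it contains $\chi(M)$ for symmetric $M\in\mathcal M$ and continuous $\chi:\R\to\R$.

Fix $\delta>0$ and $\phi\in\cZ$, and choose a formula $V_\phi$ with $V_\phi(\phi)=v(\phi)$. By (F1), the compact set
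\[
C_\phi:=\{\psi\in\cZ:\norm{V_\phi(\psi)-v(\psi)}\ge\delta\}
\]
contains no function isometric to $\phi$. For $\psi\in C_\phi$, take $M$ from Lemma~\ref{lem:sep}. Let $\chi$ vanish near $0$ and equal $1$ near the spectrum of $M^TM(\phi)$. Then $\chi(M^TM)$ is the identity near $\phi$ and zero near $\psi$. A finite product of such elements gives $U_\phi\in\mathcal M$ that is the identity near $\phi$ and zero on $C_\phi$.

By compactness, there are finitely many $\phi_j$ with $Q:=\sum_jU_{\phi_j}^TU_{\phi_j}\ge\mathrm{Id}$ on $\cZ$. The elements $P_j:=Q^{-1/2}U_{\phi_j}^TU_{\phi_j}Q^{-1/2}$ of $\mathcal M$ are positive semi-definite, sum to the identity, and vanish on $C_{\phi_j}$. Hence, on $\cZ$,
\[
\Big\|\sum_jP_jV_{\phi_j}-v\Big\|\le\sum_j\norm{P_j}\norm{V_{\phi_j}-v}\le\delta\sum_j\operatorname{tr}P_j\le\delta n .
\]
It remains to approximate each $P_j$ by a matrix formula.
\end{proof}

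We also need the inequality of \citet{Loj}: if $g$ is analytic on $\R^d$ with non-empty zero set $Z$, then on every compact set $\operatorname{dist}(\cdot,Z)\le C|g|^\kappa$ for some $C,\kappa>0$.

\begin{proposition}\label{prop:formula}
There are formulas $V_1,V_2,\dots$, depending only on $\Gamma$, with the following property. Under Assumption~\ref{as:phi}, for almost every $x$ there is $\kappa\in(0,1]$ such that
\[
x+V_n(\phi_x)=\theta_*(x)+O(n^{-\kappa})\qquad(n\to\infty).
\]
\end{proposition}
\begin{proof}
For each $r$, fix a metric for the product topology on Taylor series at $0\in\R^r$. The series whose matrix formulas have a non-trivial common invariant subspace form a closed set, because Grassmannians are compact. Let $d(\phi)$ be the distance of the series of $\phi$ to this set, with $d:=1$ if $r=1$. Let $\cZ_n$ consist of all $\phi\in\mathcal C^\infty(B_n^r)$, $r\le n$, with
\[
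\phi(0)=0,\quad\norm{\nabla\phi(0)}=1,\quad d(\phi)\ge\frac1n,\quad\sup_{B_n^r}\norm{D^k\phi}\le k!\,\big(n\Gamma(n^2)\big)^{k+1}\quad(k\ge1).
\]
These functions are prime, and $\cZ_n$ is compact by the Arzel\`a--Ascoli theorem. For $\phi\in\cZ_n$, put $f(y):=\phi(y)+\norm y^2/n$ and let $v_n(\phi)$ be the barycentre of the weight $(n^{-2}+\min_{B_n^r}f-f)_+$ on $B_n^r$. The map $v_n$ is continuous and commutes with isometries. Lemma~\ref{lem:sw} gives a formula $V_n$ with $\norm{V_n-v_n}\le1/n$ on $\cZ_n$.

Let $x$ be as in Lemma~\ref{lem:subspace}, and decompose $\phi_x$ by Lemma~\ref{lem:decomp}. The vector $\theta_*(x)-x$ is the unique minimiser of least norm of $\phi_x$ on $\cK(\phi_x)$. Therefore each $\psi_j$ has a unique minimiser $y_j$ of least norm, and $\theta_*(x)-x=\sum_js_jy_j$. It suffices to show that $V_n(\psi_j)=y_j+O(n^{-\kappa})$.

We identify $E_j$ with some $\R^r$. On $B_n^r$ and for $k\geq1$,
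\[
\norm{D^k\psi_j}\le s_j^{k-2}\,k!\,\Gamma(\norm x+s_jn+c)^{k+1},
\]
so the restriction of $\psi_j$ belongs to $\cZ_n$ for all large $n$. For $n\ge\norm{y_j}$, every $y$ in the support of the weight satisfies $f(y)\le f(y_j)+n^{-2}$, and thus
\[
0\le\psi_j(y)-\psi_j(y_j)\le C/n,\qquad\norm y^2\le\norm{y_j}^2+1/n .
\]
The analytic function $g(y,s):=(\psi_j(y)-\psi_j(y_j))^2+(\norm y^2+s^2-\norm{y_j}^2)^2$ vanishes only at $(y_j,0)$. For $y$ as above and $s^2=(\norm{y_j}^2-\norm y^2)_+$, it is $O(n^{-2})$. By the {\L}ojasiewicz inequality, the support lies within $O(n^{-\kappa})$ of $y_j$ for some $\kappa\in(0,1]$. So does its barycentre $v_n(\psi_j)$.
\end{proof}

\section{Heterogeneous-in-time weight decay}\label{sec:dyn}
We now construct the schedules. Subsection~\ref{sec:det} constructs $w$ for full gradients, Subsection~\ref{sec:stoch} constructs $\beta$, and Subsection~\ref{sec:sharp} gives counterexamples. Assumption~\ref{as:m} holds in the first two.

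\subsection{Momentum without subsampling}\label{sec:det}
A \emph{problem} is a family $(\Phi_i)_{i\in I}$ that satisfies Assumption~\ref{as:phi}, together with an anchor $x$. Let $\cP_n$ be the set of problems with $N,c,\norm x\le n$. Every problem belongs to $\cP_n$ for all large $n$. On each ball, each derivative of $F:=\nabla\bar\Phi(x+\cdot)$ is bounded uniformly over $\cP_n$. With $y:=q-x$ and $z:=(y,p)$, the process without subsampling is
\begin{equation}\label{eq:det}
\dot y_t=p_t,\qquad m(t)\dot p_t=-F(y_t)-w(t)y_t-p_t .
\end{equation}

\subsubsection*{Well-posedness}
Along \eqref{eq:det}, the function $e:=\frac m2\norm p^2+\bar\Phi(x+y)+\frac12\norm y^2$ satisfies
\begin{equation}\label{eq:energy}
\dot e=\Big(\frac{\dot m}2-1\Big)\norm p^2+(1-w)\,p\cdot y\le Ce
\end{equation}
on every bounded time interval, where $C$ depends only on $m$, $w$ and the interval. Solutions therefore exist for all times. The same inequality, with $\Phi_i$ in place of $\bar\Phi$, holds for \eqref{eq:asgmp} between jumps of the index. Hence \eqref{eq:asgmp} is well-posed too.

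\subsubsection*{Evaluating formulas}
Fix $n$. A \emph{bounded family} $V$ assigns a vector of $X$ to each problem in $\cP_n$, with uniformly bounded norms. Every formula defines one through $V(\phi_x)$.

\begin{definition}\label{def:att}
Let $\lambda\in\R$ and let $V$ be a bounded family. The map $y\mapsto\lambda y+V$ is \emph{attainable} if for all $R,\delta>0$ there is $L\ge1$ with the following property. For every $t_0\ge0$ there are $t_1\in(t_0,t_0+L]$ and a piecewise continuous $w\ge0$ on $[t_0,t_1]$ such that
\[
\sup_{t_0\le t\le t_1}\norm{y_t}\le L,\qquad\norm{y_{t_1}-\lambda y_{t_0}-V}+\norm{p_{t_1}}\le\delta
\]
for every problem in $\cP_n$ and every solution of \eqref{eq:det} with $\norm{z_{t_0}}\le R$.
\end{definition}

Note that $w$ does not depend on the problem and $L$ does not depend on $t_0$. Attainable maps are closed under composition, by concatenation of schedules. They are also closed under limits in $\lambda$ and uniform limits in $V$. The first lemma is where we need momentum. We prove it in Appendix~\ref{app}.

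\begin{lemma}\label{lem:scale}
The map $y\mapsto\lambda y$ is attainable for every $\lambda\in\R$.
\end{lemma}

To add a gradient to $y$, we shrink $y$, move to the evaluation point, take a small descent step, move back and magnify. This is a saturation argument in the sense of \citet{JK}, and it resembles the register computations of \citet{BC}.

\begin{lemma}\label{lem:eval}
For every formula $V$, the constant map $y\mapsto V(\phi_x)$ is attainable.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the set of bounded families $V$ for which $y\mapsto y+V$ is attainable. It contains $0$ and is closed under sums and uniform limits. Conjugation with the maps of Lemma~\ref{lem:scale} shows that it is a linear space. We claim that
\begin{equation}\label{eq:closure}
V\in\mathcal V\quad\Longrightarrow\quad F(V)\in\mathcal V .
\end{equation}

We first describe the descent step. Let $w=0$ after a time $t_0$, and put $\cE(t):=\int_{t_0}^t\de s/m(s)$. Then
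\[
p_t=e^{-\cE(t)}p_{t_0}-\int_{t_0}^t\frac{e^{\cE(s)-\cE(t)}}{m(s)}F(y_s)\,\de s .
\]
The kernel is positive with integral $1-e^{-\cE(t)}$, and $\int_{t_0}^\infty e^{-\cE}\le m(0)$. Given a small $\eta>0$, define $t_1$ by $\int_{t_0}^{t_1}(1-e^{-\cE})=\eta$, so that $t_1-t_0\le\eta+m(0)$. Let $y_{t_0}$ lie in a fixed ball and let $\norm{p_{t_0}}\le\eta^2$. As long as $\norm{y_t-y_{t_0}}\le1$ and $t\le t_1$, the formula gives $p_t=O(1)$ and $y_t-y_{t_0}=O(\eta)$. For small $\eta$, these bounds therefore hold up to $t_1$. Inserting them once more gives
\[
y_{t_1}=y_{t_0}-\eta F(y_{t_0})+O(\eta^2).
\]
All constants are uniform in $t_0$ and over $\cP_n$.

Now let $V\in\mathcal V$ and start from a position $y$ in a fixed ball. We perform three operations:
\begin{enumerate}
\item Apply the attainable map $y\mapsto V-\eta y$ with accuracy $\eta^2$.
\item Take the descent step. The position becomes $V-\eta(y+F(V))+O(\eta^2)$, and the velocity is $O(1)$.
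\item Apply the attainable map $y'\mapsto(V-y')/\eta$ with accuracy $\eta$.
\end{enumerate}
The final position is $y+F(V)+O(\eta)$ and the final velocity is $O(\eta)$. This proves \eqref{eq:closure}.

In particular, $F_0=F(0)\in\mathcal V$. For $V_1,\dots,V_k\in\mathcal V$ we have
\[
F_k[V_1,\dots,V_k]=\lim_{s\to0}s^{-k}\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}F\Big(s\sum_{j\in J}V_j\Big),
\]
uniformly over $\cP_n$. Thus $\mathcal V$ contains all formulas. Finally, we precede $y\mapsto y+V$ by $y\mapsto0$.
\end{proof}

\subsubsection*{Longtime behaviour}
The schedule $w$ consists of \emph{stages} $[T_n,T_{n+1}]$, with $T_1=0$. Stage $n$ begins with a \emph{burst} $[T_n,S_n]$, which evaluates the formula $V_n$ of Proposition~\ref{prop:formula}. It continues with a \emph{rest} $(S_n,T_{n+1})$, on which
\[
w=\varepsilon_n:=1/\log(n+1).
\]
Early stages are not designed for a given problem and may throw the particle far away. Later stages catch up because of the following observation.

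\begin{lemma}\label{lem:catch}
Let $G_1,G_2,\ldots:[0,\infty)\to[0,\infty)$ be non-decreasing with $G_n(R)\ge R$. If $r_n\geq0$ and $r_{n+1}\le G_n(r_n)$ for all $n\ge n_0$, then $r_n\le G_{n-1}\circ\dots\circ G_1(n)$ for all large $n$.
\end{lemma}
\begin{proof}
We have $r_n\le G_{n-1}\circ\dots\circ G_{n_0}(r_{n_0})$. For large $n$, also $r_{n_0}\le n\le G_{n_0-1}\circ\dots\circ G_1(n)$.
\end{proof}

Set $R_1:=1$. Given $T_n$ and $R_n$, we proceed as follows.
\begin{enumerate}
\item[(a)] Apply Lemma~\ref{lem:eval} to $\cP_n$ and $V_n$, with $R=R_n$, $\delta=1/n$ and $t_0=T_n$. This defines the burst. Let $L_n$ be the constant $L$ of Definition~\ref{def:att}. It does not depend on $T_n$.
\item[(b)] Continue with $w=\varepsilon_n$ for ever. Let $G_n(R)-1$ be the supremum of $\norm{z_t}$ over all $t\ge T_n$, all problems in $\cP_n$ and all solutions of \eqref{eq:det} with $\norm{z_{T_n}}\le R$.
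\item[(c)] Set $R_{n+1}:=G_n\circ\dots\circ G_1(n+1)$, which determines $L_{n+1}$. End the rest at any time
\begin{equation}\label{eq:long}
T_{n+1}\ge\max\Big\{S_n+1,\ (n+1)\sum_{k\le n+1}L_k^2\Big\}.
\end{equation}
\end{enumerate}
The supremum in (b) is finite. On the burst this follows from \eqref{eq:energy}. Afterwards,
\begin{equation}\label{eq:rest}
e_n:=\frac m2\norm p^2+\bar\Phi(x+y)-\min\bar\Phi+\frac{\varepsilon_n}2\norm y^2
\quad\text{satisfies}\quad\dot e_n=\Big(\frac{\dot m}2-1\Big)\norm p^2\le0 .
\end{equation}
This bounds $y_t$. Moreover, $p_t$ is an average of $p_{S_n}$ and past values of $-F(y_s)-\varepsilon_ny_s$.

Let $\cT$ be the union of the rests. By \eqref{eq:long}, it has density one. We say that a locally bounded, measurable path $Z_t=(q_t-x,p_t)$ \emph{shadows} \eqref{eq:det} if, for all large $n$,
\begin{equation}\label{eq:shadow}
\sup_{T_n\le t\le T_{n+1}}\norm{Z_t-z^n_t}\le1/n,
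\end{equation}
where $z^n=(y^n,p^n)$ solves \eqref{eq:det} with $z^n_{T_n}=Z_{T_n}$.

\begin{proposition}\label{prop:det}
Let Assumption~\ref{as:phi} hold, let $x$ be as in Proposition~\ref{prop:formula}, and let $(q_t-x,p_t)_{t\geq0}$ shadow \eqref{eq:det}. Then
\begin{equation}\label{eq:conv}
\lim_{t\to\infty,\ t\in\cT}q_t=\theta_*(x)\qquad\text{and}\qquad\lim_{t\to\infty}\frac1t\int_0^t\norm{q_s-\theta_*(x)}\de s=0 .
\end{equation}
\end{proposition}
\begin{proof}
Write $y_*:=\theta_*(x)-x$. For large $n$, the problem is in $\cP_n$ and $\norm{Z_{T_{n+1}}}\le G_n(\norm{Z_{T_n}})$. By Lemma~\ref{lem:catch}, $\norm{Z_{T_n}}\le R_n$ for large $n$, so the bursts eventually work as designed. Proposition~\ref{prop:formula} then gives $z^n_{S_n}=(y_*,0)+O(n^{-\kappa})$. By \eqref{eq:rest}, we have $e_n\le\frac{\varepsilon_n}2\norm{y_*}^2+O(n^{-\kappa})$ throughout the $n$-th rest. Uniformly on this rest,
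\[
\bar\Phi(x+y_t^n)-\min\bar\Phi=O(1/\log n),\qquad\norm{y_t^n}^2\le\norm{y_*}^2+O(n^{-\kappa}\log n).
\]
Since $\theta_*(x)$ is the unique nearest minimiser, the first limit follows.

For large $k$, the $k$-th burst contributes at most $L_k(L_k+1+\norm{y_*})$ to the integral. By \eqref{eq:long}, the bursts before a time $t\in[T_n,T_{n+1}]$ contribute $O(1+t/n)$ in total. The rests contribute $o(t)$.
\end{proof}

\subsection{Momentum with subsampling}\label{sec:stoch}
It remains to lower the learning rate so quickly that the stochastic process shadows the deterministic one.

\begin{theorem}\label{thm:main}
Let $m$ satisfy Assumption~\ref{as:m}, let $\gamma>0$, and let $\Gamma$ be a gauge. There are a piecewise continuous $w\ge0$, an increasing, convex, piecewise linear $\beta$, and a set $\cT$ of density one along which $w(t)\to0$, with the following property. For all $K$ and $N$, all $(\Phi_i)_{i\in I}$ satisfying Assumption~\ref{as:phi}, almost every $x\in X$ and all $q_0,p_0\in X$, the solution of \eqref{eq:asgmp} satisfies \eqref{eq:conv} almost surely.
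\end{theorem}
\begin{proof}
We take $w$ and $\cT$ from Subsection~\ref{sec:det}, and let $\beta(0)=0$ and $\beta'=1/\nu_n$ on stage $n$. Write $Z_t:=(q_t-x,p_t)$.

\emph{Averaging on one stage.} Fix $n$ and $R$. Consider a problem in $\cP_n$, condition on the past at time $T_n$, and suppose that $\norm{Z_{T_n}}\le R$. Then $z^n$ is deterministic and bounded by $G_n(R)$. The constants below depend on $n$ and $R$, but not on the problem or on $\nu_n$. Let
\[
\xi_i(s):=\frac{(\nabla\Phi_i-\nabla\bar\Phi)(x+y_s^n)}{m(s)},\qquad\Xi_t:=\int_{T_n}^t\xi_{i(\beta(s))}(s)\,\de s .
\]
Until $\norm{Z_t-z_t^n}$ reaches $1$, the vector fields are uniformly Lipschitz along both paths, so that
\begin{equation}\label{eq:gron}
\norm{Z_t-z_t^n}\le C\int_{T_n}^t\norm{Z_s-z_s^n}\de s+\norm{\Xi_t}.
\end{equation}
The transition probabilities of $(i(t))_{t\ge0}$ over a time $u$ are $N^{-1}+e^{-\gamma Nu}(\delta_{ij}-N^{-1})$. Since $\sum_i\xi_i=0$, we obtain
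\[
\big|\E[\xi_{i(\beta(s))}(s)\cdot\xi_{i(\beta(t))}(t)]\big|\le Ce^{-\gamma|t-s|/\nu_n},\qquad\text{hence}\qquad\E\norm{\Xi_t}^2\le C\nu_n .
\]
The paths of $\Xi$ are uniformly Lipschitz, so $\sup_t\norm{\Xi_t}\to0$ in probability as $\nu_n\to0$, uniformly over $\cP_n$. By Gr\"onwall's inequality, \eqref{eq:shadow} holds with conditional probability at least $1-2^{-n}$ whenever $\nu_n\le\bar\nu(n,R)$, for some $\bar\nu(n,R)>0$.

\emph{Choice of the learning rates.} Set $\tilde R_1:=1$ and $\nu_0:=1$. Given $\tilde R_n$, let $\nu_n:=\min\{\bar\nu(n,\tilde R_n),\nu_{n-1}/2\}$. Choose $J_n$ such that, for $N\le n$, the index jumps more than $J_n$ times during stage $n$ with probability at most $2^{-n}$. Let $H_n(R)$ be the supremum of $\norm{Z_t}$ on stage $n$, over all problems in $\cP_n$, all index paths with at most $J_n$ jumps, and all $\norm{Z_{T_n}}\le R$. It is finite, by $J_n+1$ applications of \eqref{eq:energy}. Set $\tilde R_{n+1}:=H_n\circ\dots\circ H_1(n+1)$.

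\emph{Convergence.} Fix a problem. By the Borel--Cantelli lemma, almost surely $\norm{Z_{T_{n+1}}}\le H_n(\norm{Z_{T_n}})$ for all large $n$. Lemma~\ref{lem:catch} gives $\norm{Z_{T_n}}\le\tilde R_n$ for all large $n$. Once the problem is in $\cP_n$, the probability that $\norm{Z_{T_n}}\le\tilde R_n$ and \eqref{eq:shadow} fails is at most $2^{-n}$. Thus $Z$ almost surely shadows \eqref{eq:det}, and Proposition~\ref{prop:det} applies.
\end{proof}

If the bursts occur at random times, we recover the mode of convergence that \citet{JLLS} obtain under strong convexity.

\begin{corollary}\label{cor:prob}
In the setting of Theorem~\ref{thm:main}, there is a random pair $(w,\beta)$, independent of the index process and with a law that depends only on $m$, $\gamma$ and $\Gamma$, such that $q_t\to\theta_*(x)$ in probability as $t\to\infty$, for the same problems, anchors and initial values.
\end{corollary}
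\begin{proof}
In step (c), draw $T_{n+1}$ uniformly from $2^{n+1}$ values that satisfy \eqref{eq:long} and are $2L_{n+1}$ apart. Theorem~\ref{thm:main} holds for every outcome, and the exceptional anchors do not depend on the outcome. A given time lies in the $n$-th burst with probability at most $2^{-n}$ for $n\geq2$. Each burst is confined to a deterministic bounded interval, because it depends on finitely many draws. Hence $\mathbb P(t\notin\cT)\to0$, and the first limit in \eqref{eq:conv} gives the claim.
\end{proof}

\subsection{Losing momentum entirely, and other obstructions}\label{sec:sharp}
Some anchors must be excluded, since a particle at rest at a common critical point $x$ never moves. We now examine three further features of Theorem~\ref{thm:main}. The positive polynomial
\[
\Psi(\theta):=3+\theta^2/2-\theta^3+\theta^4/4
\]
has a local minimiser at $0$ and its global minimiser at $(3+\sqrt5)/2$.

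\begin{proposition}\label{prop:sharp}
Let $N=1$, $q_0=x$ and $p_0=0$, and let $w\ge0$ be any piecewise continuous schedule.
\begin{enumerate}
\item[(i)] Without momentum, that is, for $\dot q=-\Psi'(q)-w(t)(q-x)$, we have $|q_t|\le1/4$ for all $t$ whenever $|x|\le1/4$.
\item[(ii)] There are a coercive $\bar\Phi\in\mathcal C^\infty(\R^2)$ and a non-empty open set of anchors for which $\inf_t\bar\Phi(q_t)>\min\bar\Phi$, whatever $m$ and $w$ are.
\item[(iii)] Let $m>0$ be constant. If $q_t\to0$ as $t\to\infty$ for $\bar\Phi(\theta)=\theta^2/2$ and some $x\ne0$, then $\sup_t|q_t|\le1$ for $\bar\Phi=\Psi$ and all sufficiently small $|x|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) At $q=\pm1/4$ the vector field points inwards.

(ii) Take $\bar\Phi(\theta):=1+\norm\theta^2/2-\chi(\theta)$, where the smooth function $\chi:\R^2\to[0,1]$ equals $1$ at $(1,0)$ and is supported in the disc of radius $1/2$ about this point. If the line $\R x$ misses the closed disc, then $q_t$ stays on that line. There $\bar\Phi\ge1$, whereas $\min\bar\Phi\le1/2$.

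(iii) For the quadratic target, $w(x-q)=m\ddot q+\dot q+q$. We test this equation against the translates of a smooth, compactly supported $\chi\ge0$ that equals $1$ on $[0,1]$. After integration by parts, the right-hand side tends to zero. As $x-q_t\to x\ne0$ and $w\ge0$, it follows that $\int_t^{t+1}w\to0$.

For the target $\Psi$, let $\zeta:=(q,p)$. With $w=0$, the linearisation at $\zeta=0$ is exponentially stable. Hence there are $C\ge1$ and $a>0$ such that, as long as $\norm\zeta\le1$,
\[
\norm{\zeta_t}\le C\norm{\zeta_T}+C\int_T^te^{-a(t-s)}\Big(\norm{\zeta_s}^2+w(s)\big(\norm{\zeta_s}+|x|\big)\Big)\de s .
\]
Choose $r\in(0,1)$ small and $T$ large, so that the last term is at most $r/2$ whenever $\norm{\zeta_s},|x|\le r$. For $x=0$ the solution is $\zeta=0$. By continuous dependence, $C\sup_{t\le T}\norm{\zeta_t}<r/2$ for small $|x|$. Then $\norm{\zeta_t}$ never reaches $r$.
\end{proof}

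Part (i) does not conflict with the fact that \eqref{eq:sgmp} approaches the first-order process as the mass vanishes \citep{JLLS}. Our bursts raise $w$ above $1/(4m)$, however small the mass has become.

\section{Discretisation of the continuous-time system}\label{sec:disc}
We apply the semi-implicit scheme of \citet{JLLS} to \eqref{eq:asgmp}. Given step sizes $h_k>0$, put $\tau_k:=\sum_{l<k}h_l$, and let $i_0,i_1,\dots$ be independent and uniform on $I$. The scheme is
\begin{equation}\label{eq:scheme}
\begin{cases}
p_{k+1}=\dfrac{m(\tau_k)p_k-h_k\big(\nabla\Phi_{i_k}(q_k)+w(\tau_k)(q_k-x)\big)}{m(\tau_k)+h_k},\\[2mm]
q_{k+1}=q_k+h_kp_{k+1}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:disc}
Let $m$, $\Gamma$, $w$ and $\cT$ be as in Theorem~\ref{thm:main}. There are non-increasing step sizes $h_k\to0$ with $\tau_k\to\infty$, depending only on $m$ and $\Gamma$, with the following property. Under Assumption~\ref{as:phi}, for almost every $x$ and all $q_0,p_0$, the iterates \eqref{eq:scheme} almost surely satisfy
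\[
\lim_{k\to\infty,\ \tau_k\in\cT}q_k=\theta_*(x)\qquad\text{and}\qquad\lim_{k\to\infty}\frac1{\tau_k}\sum_{l<k}h_l\norm{q_l-\theta_*(x)}=0 .
\]
\end{theorem}
\begin{proof}
We divide stage $n$ into $\ell_n$ steps of equal length $h$, and set $Z_t:=(q_k-x,p_k)$ for $t\in[\tau_k,\tau_{k+1})$. By Proposition~\ref{prop:det}, it suffices to make $Z$ shadow \eqref{eq:det}.

Fix $n$ and $R$, and condition on the past as in the proof of Theorem~\ref{thm:main}. Let $b_i(t,z)$ be the vector field of \eqref{eq:asgmp} with index $i$, and let $\bar b$ be its mean over $i$. On bounded sets, the scheme reads
\[
Z_{\tau_{k+1}}=Z_{\tau_k}+hb_{i_k}(\tau_k,Z_{\tau_k})+O(h^2).
\]
Since $w/m$ is piecewise continuous and $z^n$ is uniformly Lipschitz,
\[
z^n_{\tau_{k+1}}=z^n_{\tau_k}+h\bar b(\tau_k,z^n_{\tau_k})+r_k,\qquad\sum_k\norm{r_k}\to0\quad(h\to0),
\]
uniformly over $\cP_n$. We obtain the discrete version of \eqref{eq:gron}, up to an error that vanishes with $h$, and with $\Xi$ replaced by the partial sums of $h\xi_{i_k}(\tau_k)$. These terms are independent and centred, with total variance $O(h)$. By Doob's and Gr\"onwall's inequalities, \eqref{eq:shadow} holds with conditional probability at least $1-2^{-n}$ once $\ell_n$ exceeds a number that depends only on $n$ and $R$.

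For fixed $\ell_n$, the supremum $H_n(R)$ of $\norm{Z_t}$ on the stage, over $\cP_n$, all indices and all $\norm{Z_{T_n}}\le R$, is finite. We now choose $\tilde R_n$ and $\ell_n$ alternately as in Theorem~\ref{thm:main}, at least halving $h$ from stage to stage. The Borel--Cantelli lemma and Lemma~\ref{lem:catch} complete the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}
With any positive non-increasing mass, schedules for weight decay and learning rate that are fixed in advance can lead the stochastic gradient-momentum process to a global minimiser. This holds for analytic finite sums within a growth bound, for almost every anchor, and along a set of times of density one. Without momentum it is impossible. The mechanism differs from annealing: the particle infers the location of the minimiser from derivatives at the anchor, so noise is not needed and symmetries do no harm.

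The proof uses analyticity in an essential way and says nothing about ReLU networks. Two further questions remain open. One is whether a prescribed positive mass that is allowed to increase can replace the weight decay. The other is how long the bursts must be on a concrete class, such as quartic polynomials in $K$ variables.

\appendix
\section{Rescaling the position by weight decay}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:scale}]
It suffices to treat $\lambda\ne0$. Fix $R$ and $t_0$, and let $\cE(t):=\int_{t_0}^t\de s/m(s)$. For a step function $\omega>0$, we choose
\[
w:=m\omega^2+\frac{1-2\dot m}{4m}>0 .
\]
A direct computation shows that $u:=e^{\cE/2}y$ then solves
\[
\ddot u+\omega^2u=f,\qquad f(t):=-\frac{e^{\cE(t)/2}}{m(t)}F(y_t),
\]
with $u(t_0)=y_{t_0}$ and $\dot u(t_0)=p_{t_0}+y_{t_0}/(2m(t_0))$.

\emph{Choice of $t_1$.} Let $\varrho_0\in(0,1)$ be small, put $\varrho:=\varrho_0m(t_0)/m(0)$, and define $t_1$ by $e^{-\cE(t_1)/2}=\varrho$. Then $t_1-t_0\le2m(t_0)\log(1/\varrho)$, which is bounded uniformly in $t_0$.

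\emph{Choice of $\omega$.} Let $d:=\lambda/\varrho$, and let $j$ be a large integer such that $(-1)^{j+1}$ is the sign of $\lambda$. We take $\omega=\omega_1$ for a time $(j+\frac12)\pi/\omega_1$, and then $\omega=\omega_2:=\omega_1/|d|$ for a time $\vartheta_1/\omega_2$, where $\vartheta_1:=\arctan(2m(t_1)\omega_2)$. By the intermediate value theorem, there is $\omega_1>0$ for which the total duration is $t_1-t_0$. As $j\to\infty$, we have $\omega_1\to\infty$ and $\vartheta_1\to\pi/2$, and the length of the second phase tends to zero.

Let $a$ and $b$ solve the homogeneous equation with $(a,\dot a)=(1,0)$ and $(b,\dot b)=(0,1)$ at $t_0$. In the first phase, $|a|\le1$ and $|b|\le1/\omega_1$. In the second phase, in terms of the angle $\vartheta\in[0,\vartheta_1]$ that advances at speed $\omega_2$,
\[
a=d\sin\vartheta,\qquad b=(-1)^j\omega_1^{-1}\cos\vartheta .
\]
Thus $\dot a(t_1)=a(t_1)/(2m(t_1))$. As $j\to\infty$, we have $a(t_1)\to d$ and $\dot b(t_1)\to1/d$, and eventually $|e^{-\cE/2}a|\le1+2|\lambda|$ on $[t_0,t_1]$.

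\emph{Position.} Variation of constants gives
\[
u(t)=a(t)\Big(y_{t_0}-\int_{t_0}^tbf\Big)+b(t)\Big(\dot u(t_0)+\int_{t_0}^taf\Big).
\]
Let $R':=(1+2|\lambda|)R+1$, and let $C$ bound $\norm F$ on the ball of radius $R'$, uniformly over $\cP_n$. As long as $\norm{y_t}\le R'$, we get
\[
y_t=e^{-\cE(t)/2}a(t)\,y_{t_0}+O(1/\omega_1),
\]
with a constant that does not depend on $j$ or on the problem. For large $j$, the position therefore stays in that ball up to $t_1$. Moreover, $y_{t_1}\to\lambda y_{t_0}$ uniformly.

\emph{Velocity.} We have $p_{t_1}=\varrho\,(\dot u-u/(2m))(t_1)$. The term that contains $a(t_1)$ and $\dot a(t_1)$ cancels, and $\int_{t_0}^{t_1}e^{\cE/2}/m\le2/\varrho$. Hence, uniformly over $\cP_n$ and the initial values,
\[
\limsup_{j\to\infty}\norm{p_{t_1}}\le\frac{\varrho^2}{|\lambda|}\Big(R+\frac R{2m(t_0)}+\frac{2C}\varrho\Big)\le\frac{\varrho_0}{|\lambda|}\Big(R+\frac R{2m(0)}+2C\Big).
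\]
We choose $\varrho_0$, independently of $t_0$, so that the right-hand side is below $\delta/2$, and then choose $j$ large.
\end{proof}

\end{document}
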